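# Weighted barriers and primal-dual symmetry in the v-space of semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear programming, every point of the v-space is reached by minimizing a weighted logarithmic barrier, and the same barrier serves the primal and the dual problem. We ask which functions play this role in semidefinite programming. Call $f$ a $V$-barrier if every pair $(X,-\nabla f(X))$ is mapped to the given positive definite matrix $V$ by a symmetric primal-dual transformation. When $V$ has no repeated eigenvalue, we determine all $V$-barriers of class $C^1$. In a suitable basis they are functions of the pivots of a block Cholesky factorization, with blocks of order at most two. For arbitrary $V$, we prove that a self-dual $V$-barrier of class $C^3$ exists if and only if $V$ has at most two distinct eigenvalues.

**Key words:** Semidefinite programming; Primal-dual transformation; Weighted center; Barrier function.

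## 1. Introduction

The v-space of Kojima et al. [9] labels an interior primal-dual pair $(x,z)$ of a linear program by the vector with components $v_i=\sqrt{x_iz_i}$. The pair with a given label is found by adding the barrier $-\sum v_i^2\log x_i$ to the objective. This barrier is independent of the problem data, and it yields the same pair when it is applied to the dual problem.

Sturm and Zhang [13] carried the v-space over to semidefinite programming (SDP). They transform a pair $(X,Z)$ into a single matrix $V=L^{-1}XL^{-\mathrm T}=L^{\mathrm T}ZL$, and they stress that their framework is symmetric under duality and uses no barrier. They also observe that pairs and matrices $V$ no longer correspond one to one. The existence of pairs with prescribed eigenvalues of $V$ was proved in [14].

Several ways of singling out one pair have been proposed since. Monteiro and Pang [10] and Monteiro and Zanjácomo [11] studied maps that are one to one on a part of the interior. Chua [3, 4] obtained weighted centers that are unique and fill the whole interior. They minimize a weighted sum of logarithms of Cholesky pivots, and this treats the primal and the dual problem differently.

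It is natural to ask what other barriers select a pair with prescribed $V$, and whether one of them respects duality. We answer the first question when $V$ has no repeated eigenvalue: the only freedom beyond choosing a basis and reordering the weights lies in pivots of order two (Theorem 5.1). We answer the second question for every $V$, under the $C^3$ smoothness that is customary for barriers: symmetry is possible precisely when $V$ has at most two distinct eigenvalues (Theorem 6.1). For all other $V$, however close to the central path, a symmetric selection cannot come from a smooth barrier that is independent of the data.

The known classification of self-scaled barriers, due to Hauser and Güler [7] and Hauser and Lim [8], leads to multiples of $-\log\det X$, and hence to scalar $V$. The closest result in geometry that we know of is the classification of homogeneous hyperpolar foliations by Berndt, Díaz-Ramos and Tamaru [1]. For $SL_n(\Re)/SO_n$ it also produces blocks of order two. Building larger objects from such blocks is known as canonical extension [6]. The classification in [1] concerns the orbits of a group. We assume no group, and invariance under a triangular group is part of our conclusion.

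Section 2 defines $V$-barriers and gives two examples. Section 3 encloses an arbitrary $V$-barrier between two Cholesky barriers. Two technical lemmas follow in Section 4. The classification is proved in Section 5, and self-duality is settled in Section 6.

**Notation and terminology.** The cone of real symmetric positive definite $n\times n$ matrices is $\mathcal S_{++}$, and $X\bullet Y=\mathrm{tr}\,X^{\mathrm T}Y$. The leading principal submatrix of order $i$ of $G$ is $G_{[i]}$. Real eigenvalues $\lambda_i$ are listed in nonincreasing order. We fix $V\in\mathcal S_{++}$ and put
$$w_i=\lambda_i(V^2),\qquad w_{n+1}=0,\qquad W=\mathrm{diag}(w_1,\dots,w_n).$$
The numbers $w_1,\dots,w_n$ are the *weights*, and $\omega_1>\dots>\omega_k$ are their distinct values. A bar denotes closure.

## 2. Barriers with a prescribed transformed solution

For a $C^1$ function $f$ on $\mathcal S_{++}$, let
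$$Z(X):=-\nabla f(X),\qquad M(X):=XZ(X).$$
If $X$ minimizes $C\bullet X+f(X)$ subject to the linear constraints of an SDP, then $Z(X)$ is the associated dual slack. This motivates the following definition.

**Definition 2.1.** *A $C^1$ function $f:\mathcal S_{++}\to\Re$ is a $V$-barrier if for every $X\in\mathcal S_{++}$ there is an invertible $L$ with*
$$L^{-1}XL^{-\mathrm T}=L^{\mathrm T}Z(X)L=V.$$
*It is self-dual if $Z(Z(X))=X$ for all $X$.*

Self-duality says that the primal centering condition $Z=-\nabla f(X)$ and the dual centering condition $X=-\nabla f(Z)$ are equivalent. Convexity is not assumed, but it will follow.

A function is a $V$-barrier if and only if $M(X)$ always has the eigenvalues $w_1,\dots,w_n$. Necessity follows from $M=LV^2L^{-1}$. Conversely, diagonalizing $X^{1/2}Z(X)X^{1/2}$ gives a matrix $R$ with
$$X=RR^{\mathrm T},\qquad Z(X)=R^{-\mathrm T}WR^{-1},\qquad M(X)=RWR^{-1}.\tag{1}$$
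If $V=QW^{1/2}Q^{\mathrm T}$ with $Q$ orthogonal, then $L=RW^{-1/4}Q^{\mathrm T}$ is as required.

We call a matrix $R$ satisfying (1) a *frame* at $X$. The columns of $R$ and $R^{-\mathrm T}$ are denoted by $r_i$ and $s_i$. The eigenspace of $M(X)$ for $\omega_a$ is $E_a(X)$. Its spectral projector $\Pi_a(X)$ is a fixed polynomial in $M(X)$.

Two operations preserve $V$-barriers. Composing $f$ with a congruence conjugates the family $\{M(X)\}$ by a fixed matrix. The function
$$\tilde f(X):=-f(X^{-1})\tag{2}$$
has the frame $R^{-\mathrm T}$ at $X^{-1}$, so its family is $\{M(X)^{\mathrm T}\}$.

The first example is Chua's Cholesky barrier [3, 4],
$$f_0(X):=-\sum_{i=1}^n(w_i-w_{i+1})\log\det X_{[i]},$$
for which the lower triangular Cholesky factor of $X$ is a frame. The second example is self-dual.

**Lemma 2.1.** *If $k\le2$, there is a real analytic self-dual $V$-barrier.*

Proof:
For $k=1$ take $-\omega_1\log\det X$. For $k=2$, let $J=\mathrm{diag}(I_p,-I_{n-p})$, where $p$ is the multiplicity of $\omega_1$. Then $JX$ has $p$ positive and $n-p$ negative eigenvalues. Let $\chi(z)=\omega_1\log z$ on the right half plane and $\chi(z)=\omega_2\log(-z)$ on the left half plane, and put $f(X)=-\mathrm{tr}\,\chi(JX)$. Then
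$$Z(X)=\chi'(JX)J=J\chi'(XJ).$$
Since $z\chi'(z)$ equals $\omega_1$ on the right and $\omega_2$ on the left, $Z(X)X$ has the required eigenvalues. Since $\chi'(\chi'(z))=z$, we have $Z(Z(X))=\chi'(\chi'(XJ))J=X$.

□

## 3. Comparison with the Cholesky barrier

From now on $f$ is a $V$-barrier. The next lemma uses a familiar device from Riemannian geometry, which is to compare with the two Busemann functions of a geodesic line, cf. [5].

**Lemma 3.1.** *If $R$ is a frame at $X$, then for all $Y\in\mathcal S_{++}$,*
$$f_0(R^{-1}YR^{-\mathrm T})\le f(Y)-f(X)\le-f_0(R^{\mathrm T}Y^{-1}R).\tag{3}$$

Proof:
The metric $\|X^{-1/2}\Delta X^{-1/2}\|_F$ on tangent vectors $\Delta$ at $X$ makes $\mathcal S_{++}$ a complete Riemannian manifold. Its geodesics are the curves $Ge^{t\Theta}G^{\mathrm T}$ with $\Theta$ diagonal [2, Chapter 6]. Along such a curve,
$$-\frac{df}{dt}=\Theta\bullet\left(e^{t\Theta/2}G^{\mathrm T}ZGe^{t\Theta/2}\right),$$
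and the matrix in parentheses is symmetric with eigenvalues $w_i$. The trace inequality $A\bullet B\le\sum\lambda_i(A)\lambda_i(B)$ for symmetric matrices therefore gives
$$f(Y)-f(Y')\le\sum_i w_i\log\lambda_i(Y^{-1}Y').\tag{4}$$

The negative Riemannian gradient $XZ(X)X$ is continuous and has constant norm $\|w\|$. By Peano's theorem and completeness, it has an integral curve $X_t$, $t\in\Re$, with $X_0=X$. This curve has speed $\|w\|$, and the $\|w\|$-Lipschitz function $f$ decreases along it at the rate $\|w\|^2$. Hence it minimizes length and is a geodesic. Its initial velocity is $RWR^{\mathrm T}$, so
$$X_t=Re^{tW}R^{\mathrm T},\qquad f(X_t)=f(X)-t\|w\|^2.$$

Put $B=R^{\mathrm T}Y^{-1}R$, so that $Y^{-1}X_t$ is similar to $Be^{tW}$. The product of its $i$ largest eigenvalues is at most the sum of its principal minors of order $i$. Taking $Y'=X_t$ in (4) and summing by parts, we find
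$$f(Y)-f(X)\le\sum_i(w_i-w_{i+1})\log\sum_{|S|=i}\det B_{SS}\,\exp\Big(t\sum_{j\in S}w_j-t\sum_{j\le i}w_j\Big).$$
If $w_i>w_{i+1}$, only $S=\{1,\dots,i\}$ survives as $t\to\infty$. This proves the upper bound. The lower bound is the upper bound for $\tilde f$.

□

Both bounds in (3) are attained at $Y=X$. The lower bound expresses $f$ as a maximum of convex functions, and it even shows that $f+w_n\log\det$ is convex. So $f$ is strictly convex, and it tends to infinity at the boundary of the cone. The upper bound is smooth in $Y$, with a Hessian that is locally bounded in $(X,Y)$. Together with convexity, this implies that *$Z(X)$ is locally Lipschitz*.

By the lower bound, $C\bullet X+f(X)$ has compact level sets if $C\succ0$. Thus $f$ selects exactly one pair in every SDP that is primal and dual strictly feasible. Moreover, $X\mapsto Z(X)$ is a bijection of $\mathcal S_{++}$. Its inverse is $-\nabla f_*$, where
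$$f_*(Z):=\max_X\{-X\bullet Z-f(X)\}.$$
The conjugate $f_*$ is therefore a $V$-barrier with family $\{M(X)^{\mathrm T}\}$, and $f$ is self-dual if and only if $f_*-f$ is constant.

**Lemma 3.2.** *Let $R$ and $R'$ be frames at $X$ and $X'$, and let $G=R^{-1}R'$. Then $\det G_{[i]}\ne0$ whenever $w_i>w_{i+1}$, and*
$$f(X)-f(X')\le\sum_{i:\,w_i>w_{i+1}}(w_i-w_{i+1})\log(\det G_{[i]})^2.\tag{5}$$

Proof:
Combine the lower bound at $X$ with the upper bound at $X'$, for $Y=RAR^{\mathrm T}$. This yields
$$f(X)-f(X')\le\sum_i(w_i-w_{i+1})\log\left(\det A_{[i]}\,\det(G^{\mathrm T}A^{-1}G)_{[i]}\right).$$
Use the Bruhat decomposition $G=\Lambda PU$, where $\Lambda$ is lower triangular, $U$ is upper triangular, and $Pe_j=e_{\pi(j)}$ for a permutation $\pi$. For $A=\Lambda\,\mathrm{diag}(e^{t},e^{2t},\dots,e^{nt})\Lambda^{\mathrm T}$, the argument of the $i$th logarithm is
$$(\det\Lambda_{[i]}\det U_{[i]})^2\exp\Big(t\sum_{j\le i}(j-\pi(j))\Big).$$
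The last sum is zero if $\pi$ preserves $\{1,\dots,i\}$, and negative otherwise. Letting $t\to\infty$, we see that $\pi$ preserves this set whenever $w_i>w_{i+1}$. For such $i$ we have $\det G_{[i]}=\pm\det\Lambda_{[i]}\det U_{[i]}$, and the lemma follows.

□

In terms of eigenspaces, the first assertion reads
$$\big(E_1(X')+\dots+E_a(X')\big)\cap\big(E_{a+1}(X)+\dots+E_k(X)\big)=\{0\}\tag{6}$$
for all $X$, $X'$ and $a<k$.

## 4. Technical results

The first lemma shows that a restriction on the motion of an eigenvector forces the family $\{M(X)\}$ to contain line segments. It is an instance of the classical method of characteristics.

Fix a weight $\omega$, with eigenspace $E(X)$ and spectral projector $\Pi(X)$. Given $y\in E(X)$ and $\zeta\perp E(X)$, there is a unique vector $\eta$ with
$$\eta\perp E(X),\qquad\eta^{\mathrm T}(M-\omega I)=\zeta^{\mathrm T},$$
namely $\eta^{\mathrm T}=\zeta^{\mathrm T}(M-\omega I+\Pi)^{-1}$. Let $H=y\eta^{\mathrm T}$. Then $H^2=0$, $HM-MH=y\zeta^{\mathrm T}$, and
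$$(I+tH)M(I-tH)=M+ty\zeta^{\mathrm T}.\tag{7}$$

**Lemma 4.1.** *Let $\mathcal U\subset\mathcal S_{++}$ be open. Let $y(X)\in E(X)$ and $\zeta(X)\perp E(X)$ be locally Lipschitz on $\mathcal U$ and depend on $X$ only through $E(X)$. Suppose that $\zeta^{\mathrm T}dy=0$ almost everywhere. Put*
$$\Phi_t(X):=(I+tH(X))\,X\,(I+tH(X))^{\mathrm T}.$$
*If $\Phi_s(X)\in\mathcal U$ for all $s$ between $0$ and $t$, then*
$$M(\Phi_t(X))=M(X)+t\,y(X)\zeta(X)^{\mathrm T}.\tag{8}$$

Proof:
By Rademacher's theorem, $Z$ and $y$ are differentiable almost everywhere. At such points $dZ=-\nabla^2f$ is self-adjoint. Differentiating $(M-\omega I)y=0$ gives
$$\mathrm{tr}(H\,dM)=\eta^{\mathrm T}dM\,y=-\zeta^{\mathrm T}dy=0$$
almost everywhere. Since $dM[\Delta]=\Delta\, Z+X\,dZ[\Delta]$ for symmetric $\Delta$, self-adjointness turns this into
$$dZ[HX+XH^{\mathrm T}]=-(ZH+H^{\mathrm T}Z).$$
It follows that $dM[HX+XH^{\mathrm T}]=HM-MH=y\zeta^{\mathrm T}$ almost everywhere.

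Consider the flow of the locally Lipschitz vector field $\dot X=HX+XH^{\mathrm T}$ on $\mathcal U$. Its time maps are locally bi-Lipschitz and preserve null sets. By Fubini's theorem, the integrated form of $\dot M=y\zeta^{\mathrm T}$ holds along almost every trajectory. By continuity it holds along every trajectory.

Differentiating $(M-\omega I)\Pi=0$ along a trajectory now gives $(M-\omega I)\dot\Pi=-y\zeta^{\mathrm T}\Pi=0$. Thus $\dot\Pi=\Pi\dot\Pi$, which implies that the range $E$ of $\Pi$ is constant. Therefore $y$ and $\zeta$ are constant. So is $\eta$, because adding a multiple of $y\zeta^{\mathrm T}$ to $M$ does not affect the equations that $\eta$ satisfies. Hence $H$ is constant, the trajectory is $\Phi_t(X)$, and (8) follows.

□

The second lemma uses only the fact that every positive definite matrix has a frame.

**Lemma 4.2.** *Let $\mathcal R$ be a set of invertible $m\times m$ matrices such that every positive definite matrix equals $RR^{\mathrm T}$ for some $R\in\mathcal R$. Let $J_1,J_2$ be disjoint nonempty subsets of $\{1,\dots,m\}$. For $l=1,2$, define*
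$$T_l=\overline{\bigcup_{R\in\mathcal R}\mathrm{span}\{r_i\mid i\in J_l\}},\qquad O_l=\Re^m\setminus\overline{\bigcup_{R\in\mathcal R}\mathrm{span}\{r_i\mid i\notin J_l\}},$$
*where $r_i$ is the $i$th column of $R$. If $T_l\subset\overline{O_l}$ for $l=1,2$, then $T_1\cup T_2=\Re^m$.*

Proof:
We begin with an approximation. Let $p,q$ be linearly independent, and let $G$ be invertible with first columns $p,q$. For each $t>0$ there is an orthogonal $Q=Q(t)$ with $G\,\mathrm{diag}(t^2,t,1,\dots,1)\,Q\in\mathcal R$. The columns of this matrix are
$$r_i=t^2Q_{1i}\,p+tQ_{2i}\,q+\mathcal O(1).$$
Let $t\to\infty$ along a sequence on which $Q$ converges. Choose $i\ne j$ such that $Q_{1i}$ and $Q_{1i}Q_{2j}-Q_{1j}Q_{2i}$ have nonzero limits. Then suitable multiples of $r_i$ converge to $p$, and suitable multiples of $Q_{1i}r_j-Q_{1j}r_i$ converge to $q$.

If $p\in O_l$, then necessarily $i\in J_l$. This shows that $O_l\subset T_l$, so $T_l=\overline{O_l}$. The sets $O_l$ are nonempty, open and invariant under nonzero scalar multiples. By definition, $O_1\cap T_2=O_2\cap T_1=\emptyset$.

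Let $x_1\in O_1$ and $x_2\in O_2$. These vectors are independent, and we apply the approximation to $p=x_1+x_2$ and $q=x_1$. Both $x_1$ and $x_2$ are limits of vectors in $\mathrm{span}\{r_i,r_j\}$, so $\{i,j\}$ meets both $J_1$ and $J_2$. Hence $i\in J_1\cup J_2$, and $p$ belongs to $T:=T_1\cup T_2$. Taking closures, we obtain
$$T_1+T_2\subset T.$$

It follows that $T+\Re e\subset T$ for every $e\in T_1\cap T_2$. Thus $T$ contains the subspace $N=\mathrm{span}(T_1\cap T_2)$. The segments from $x_1$ to $x_2$ and from $x_1$ to $-x_2$ lie in $T$. Being connected, each contains a point of $T_1\cap T_2$, and this point is not an endpoint. These two points span a plane that contains $x_1$. So $N$ contains the open set $O_1$, and $N=\Re^m$.

□

## 5. All barriers for distinct weights

In this section $w_1>\dots>w_n$. Frames are then unique up to the signs of their columns. Since $\mathcal S_{++}$ is convex, we can choose them continuously in $X$. A subspace is called *invariant* if every $M(X)$ maps it into itself.

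### 5.1. Reduction to blocks of order two

**Lemma 5.1.** *Suppose that $s_i(X)^{\mathrm T}r_i(X')\ne0$ for all $X,X'$. Then the span of all vectors $r_i(X)$ is invariant, and the span of all vectors $s_i(X)$ is mapped into itself by every $M(X)^{\mathrm T}$.*

Proof:
Let $N$ be the orthogonal complement of the first span, and let $\zeta\in N$. Apply Lemma 4.1 on all of $\mathcal S_{++}$, with $\omega=w_i$, this constant $\zeta$, and $y(X)=r_i(X)/(s_i(I)^{\mathrm T}r_i(X))$. By (7) and (8), $s_i(\Phi_t(X))$ is a multiple of
$$s_i(X)-t\,\big(y(X)^{\mathrm T}s_i(X)\big)\,\eta$$
for every real $t$. None of these vectors is orthogonal to any $r_i(X')$. Since $y(X)^{\mathrm T}s_i(X)\neq0$, this forces $\eta\in N$.

For fixed $X$, the linear map $\zeta\mapsto\eta$ from $N$ to $N$ is injective and hence bijective. Its inverse is $M(X)^{\mathrm T}-w_iI$. So $M(X)^{\mathrm T}N\subset N$, which is the first assertion. The second is the first applied to $\tilde f$.

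□

Choose a maximal chain of invariant subspaces. After an orthogonal change of basis, all $M(X)$ are block lower triangular, with diagonal blocks $M_1(X),\dots,M_\ell(X)$. By maximality, no family $\{M_j(X)\}$ has a nontrivial common invariant subspace. By continuity, the eigenvalues of $M_j(X)$ are the $w_i$ with $i$ in a fixed set $I_j$.

When its columns are grouped according to $I_1,\dots,I_\ell$, the frame is block lower triangular as well. Let $R_j$ be its diagonal blocks. The matrices $A_j=R_jR_j^{\mathrm T}$ are the *pivots* in the factorization
$$X=\Lambda\,\mathrm{diag}(A_1,\dots,A_\ell)\,\Lambda^{\mathrm T},\tag{9}$$
where $\Lambda$ is block lower triangular with identity diagonal blocks. For $i\in I_j$, let $u_i$ and $\xi_i$ be the columns of $R_j$ and $R_j^{-\mathrm T}$ that belong to $w_i$. They are the $j$th blocks of $r_i$ and $s_i$. The earlier blocks of $r_i$ and the later blocks of $s_i$ vanish.

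**Lemma 5.2.** *If $i$ is the smallest or the largest element of $I_j$, then*
$$s_i(X)^{\mathrm T}r_i(X')=\xi_i(X)^{\mathrm T}u_i(X')>0\quad\text{for all }X,X'.\tag{10}$$
*Moreover, $|I_j|\le2$ for every $j$.*

Proof:
The matrix $G$ of Lemma 3.2 is block triangular up to a simultaneous permutation of rows and columns. So each $\det G_{[i]}$ is a product of leading principal minors of the blocks $G_j=R_j^{-1}R_j'$, and every such minor occurs for some $i$. All these minors are therefore nonzero. Exchanging $X$ and $X'$ gives the same conclusion for $G_j^{-1}$.

Hence the first diagonal entry of $G_j$ is nonzero, and by Cramer's rule so is the last. These entries equal one when $X=X'$, so (10) follows by continuity.

Let $m=|I_j|$, $a=\min I_j$ and $c=\max I_j$, and suppose that $m\ge3$. Let $i\in\{a,c\}$. By Lemma 5.1 and the maximality of the chain, the vectors $u_i(X)$ span $\Re^m$, and so do the vectors $\xi_i(X)$. The convex cone $K_i$ generated by the $u_i(X)$ thus has nonempty interior.

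Apply Lemma 4.2 to $\mathcal R=\{R_j(X)\}$, with $J_1$ and $J_2$ selecting the first and the last column. Every positive definite matrix occurs as a pivot $A_j$. By (10), the open set $\pm\,\mathrm{int}\,K_i$ meets no hyperplane $\xi_i(X)^\perp$, and this hyperplane is the span of the columns other than $u_i(X)$. As $\mathrm{int}\,K_i$ is dense in $K_i$, the hypothesis of the lemma holds. Consequently,
$$(\pm\overline{K_a})\cup(\pm\overline{K_c})=\Re^m.$$

However, let $z_i$ be a sum of $m$ linearly independent vectors $\xi_i(X)$. By (10), it has a positive inner product with every nonzero element of $\overline{K_i}$. Since $m\ge3$, there is a nonzero vector orthogonal to both $z_a$ and $z_c$. It lies outside the union, a contradiction.

□

### 5.2. The classification

Consider an ordered partition $I_1,\dots,I_\ell$ of $\{1,\dots,n\}$ into sets of size one or two. Let $\beta_j$ be the smallest weight with index in $I_j$. Let $\mathcal J=\{j\mid |I_j|=2\}$, and for $j\in\mathcal J$ let $\beta_j+\delta_j$ be the other weight.

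Call $\varphi:(\Re^2)^{\mathcal J}\to\Re\cup\{+\infty\}$ *admissible* if it is proper, closed and convex, and
$$\varphi\big((t_jx_j)_{j\in\mathcal J}\big)=\varphi(x)-2\sum_{j\in\mathcal J}\delta_j\log t_j\quad\text{for all }t_j>0.$$
If $\mathcal J$ is empty, $\varphi$ is a constant.

**Theorem 5.1.** *Suppose that $V$ has no repeated eigenvalue. A function $f$ is a $V$-barrier if and only if, after an orthogonal change of basis,*
$$f(X)=-\sum_{j=1}^{\ell}\beta_j\log\det A_j-\min_x\Big\{\sum_{j\in\mathcal J}\delta_j\,x_j^{\mathrm T}A_jx_j+\varphi(x)\Big\}\tag{11}$$
*for such a partition and an admissible $\varphi$. Here the $A_j$ are the pivots (9) of $X$, of orders $|I_j|$.*

Proof:
Suppose that $f$ is given by (11). By strong convexity, the minimizer $x$ is unique and depends continuously on the pivots. So the minimum is a $C^1$ function, with gradient $\delta_jx_jx_j^{\mathrm T}$ with respect to $A_j$. Optimality under rescaling of $x_j$ gives $x_j^{\mathrm T}A_jx_j=1$.

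If $X$ is block diagonal, then so is $M(X)$. Its blocks are $\beta_j$ for $j\notin\mathcal J$ and $\beta_jI+\delta_jA_jx_jx_j^{\mathrm T}$ for $j\in\mathcal J$, and these have the required eigenvalues. The general case follows because $f$ is invariant under congruence by the matrices $\Lambda$ in (9).

Conversely, let $f$ be a $V$-barrier, and take the basis and the partition of Section 5.1. If $H$ is strictly block lower triangular, then
$$\frac d{dt}f(e^{tH}Xe^{tH^{\mathrm T}})=-2\,\mathrm{tr}(HM)=0.\tag{12}$$
Hence $f$ depends only on the pivots, and it suffices to consider block diagonal arguments $A$. Put
$$h(A)=-f(A)-\sum_j\beta_j\log\det A_j.$$
For $j\in\mathcal J$, write $\hat u_j(A)$ and $\hat\xi_j(A)$ for $u_i(A)$ and $\xi_i(A)$ with $i=\min I_j$.

Factor the minors in (5) over the blocks. The coefficients telescope, so that $\log(\det G_j)^2$ receives the coefficient $\beta_j$, and $\log((G_j)_{11})^2$ receives $\delta_j$ for $j\in\mathcal J$. Since $(\det G_j)^2=\det A_j'/\det A_j$, we obtain, using (10),
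$$h(A')-h(A)\le2\sum_{j\in\mathcal J}\delta_j\log\big(\hat\xi_j(A)^{\mathrm T}\hat u_j(A')\big).\tag{13}$$

With the convention $-\log t=+\infty$ for $t\le0$, define
$$\varphi(x)=\sup_{A'}\Big\{h(A')-\sum_{j\in\mathcal J}\delta_j\big(1+2\log(x_j^{\mathrm T}\hat u_j(A'))\big)\Big\}.$$
This function is closed and convex, and it has the required homogeneity. By (13), which is an equality for $A'=A$, we have $\varphi(\hat\xi(A))=h(A)-\sum\delta_j$. So $\varphi$ is admissible.

Finally, let $\varphi(x)$ be finite and put $\theta_j=x_j^{\mathrm T}\hat u_j(A)>0$. Since $A_j\succeq\hat u_j\hat u_j^{\mathrm T}$,
$$\sum\delta_jx_j^{\mathrm T}A_jx_j+\varphi(x)\ge h(A)+\sum\delta_j(\theta_j^2-1-2\log\theta_j)\ge h(A).$$
Equality holds at $x=\hat\xi(A)$. This proves (11).

□

### 5.3. Consequences for duality

Conjugation reverses the order of the blocks. For $n\ge3$, neither a change of basis nor a small tolerance in the weights can compensate for this.

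**Corollary 5.1.** *Let $n\ge3$, and suppose that $V$ has no repeated eigenvalue.*

*(a) There are no $V$-barrier $f$ and invertible $G$ such that $f_*(Z)-f(GZG^{\mathrm T})$ is constant.*

*(b) There is an $\epsilon>0$ such that no convex $C^1$ function on $\mathcal S_{++}$ satisfies $Z(X)\succ0$, $Z(Z(X))=X$ and $|\lambda_i(XZ(X))-w_i|\le\epsilon$ for all $X$ and $i$.*

Proof:
(a) Let $F$ and $F'$ be invariant subspaces, and let $\mathrm{range}\,H\subset F\subset\ker H$. As in (12), $f$ is invariant under congruence by $I+tH$. So $(I+tH)F'$ is invariant for all $t$. A matrix with distinct eigenvalues has finitely many invariant subspaces, and therefore $HF'\subset F'$. As $H$ is arbitrary, either $F'\subset F$ or $F\subset F'$.

The invariant subspaces thus form a single chain. The smallest nonzero one carries the weights indexed by $I_\ell$, and this index set is unaffected by a congruence. For $f_*$, whose family is $\{M(X)^{\mathrm T}\}$, the corresponding set is $I_1$. Lemma 5.2 gives $\ell\ge2$, so $I_1\ne I_\ell$.

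(b) Suppose that such functions $f_\nu$ exist for $\epsilon_\nu\to0$, and normalize them by $f_\nu(I)=0$. Their gradients are locally uniformly bounded, so a subsequence converges locally uniformly to a convex function $f$.

Let $-Z\in\partial f(X)$. Minimizing $f_\nu(Y)+Z\bullet Y+\|Y-X\|_F^2$ over a small ball around $X$ gives points $X_\nu\to X$ with $\nabla f_\nu(X_\nu)\to-Z$. So $XZ$ has the eigenvalues $w_i$, and $\|X^{1/2}ZX^{1/2}\|_F=\|w\|$. The convex set $\partial f(X)$ therefore lies on a Euclidean sphere and is a single point.

Thus $f$ is a $V$-barrier. The gradients converge locally uniformly [12, Theorem 25.7], so $f$ is self-dual. This contradicts (a).

□

## 6. Self-dual barriers

We now allow repeated weights. Let
$$P_a:=\bigcup_XE_a(X).$$
The convex cones of Lemma 5.2 are no longer available, and we use self-duality to verify the hypothesis of Lemma 4.2.

**Lemma 6.1.** *Let $f$ be a self-dual $V$-barrier of class $C^3$, let $k\ge2$, and let $a\in\{1,k\}$. Then $P_a\subset\overline{\mathrm{int}\,P_a}$.*

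Proof:
Write $E=E_a$, and let $F(X)$ be the sum of the other eigenspaces, of dimension $q$. By (6),
$$E(X)\oplus F(X')=\Re^n\quad\text{for all }X,X'.\tag{14}$$
Fix $X_0$ and a nonzero $y_0\in E(X_0)$. Each $E(X)$ meets $y_0+F(X_0)$ in a single point $y(X)\ne0$. The map $y$ is of class $C^2$ and depends only on $E(X)$.

Let $\Omega_d$ be the interior of the set on which $dy$ has rank $d$. In any open set, the points of largest rank form an open subset. So $\Omega_0\cup\dots\cup\Omega_q$ is dense.

If $X\in\Omega_q$, the derivative of $(X',z)\mapsto\Pi_a(X')z$ at $(X,y(X))$ has both $E(X)$ and $F(X_0)$ in its range. It is surjective by (14), so $y(X)\in\mathrm{int}\,P_a$. It therefore suffices to prove
$$y(\Omega_d)\subset\overline{y(\Omega_q)},$$
which we do by downward induction on $d$. Let $d<q$ and $X_1\in\Omega_d$.

*Step 1: segments.* Call a vector *normal* at $X$ if it is orthogonal to $E(X)$ and to the range of $dy_X$. By the constant rank theorem, each point of $\Omega_d$ has a neighborhood $\mathcal U\subset\Omega_d$ that $y$ maps onto a $d$-dimensional submanifold. On $\mathcal U$, the normal space has dimension $q-d$ and depends only on $E(X)$. Its orthogonal projector $N(X)$ is of class $C^1$. So Lemma 4.1 applies on $\mathcal U$ to $\zeta(X)=N(X)c$, for any vector $c$.

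Choose such a field near $X_1$, with $\zeta(X_1)\ne0$. The formula for $\Phi_t(X)$ makes sense for all real $t$ and is $C^1$ in $(t,X)$. Call $t\ge0$ *good* if (8) holds at all times in $[0,t]$, for all $X$ in some neighborhood of $X_1$. Let $\tau>0$ be the supremum of the good times. For good $t$, (7) shows that $E\circ\Phi_t=E$ near $X_1$. Hence, for $X$ near $X_1$,
$$y(\Phi_t(X))=y(X),\qquad dy_{\Phi_t(X)}\,(d\Phi_t)_X=dy_X.\tag{15}$$

*Step 2: the case $\tau<\infty$.* Let $X_2=\Phi_\tau(X_1)$. Letting $t\uparrow\tau$ in (15) at $X=X_1$, we see that $y(X_2)=y(X_1)$ and that $dy$ has rank at least $d$ at $X_2$.

Suppose that $X_2\in\Omega_d$, and let $\mathcal U_2$ be a neighborhood of it as in Step 1. Choose $0<\epsilon<\tau$ such that $\Phi_s(X)\in\mathcal U_2$ for $|s-\tau|\le\epsilon$ and $X$ near $X_1$. Put $Y=\Phi_{\tau-\epsilon}(X)$. By (15) and equality of the ranks, $dy_Y$ and $dy_X$ have the same range. So $\zeta(X)$ is normal at $Y$, and by (8) it yields the same matrix $H$ at $Y$ as at $X$. Apply Lemma 4.1 on $\mathcal U_2$, starting from $Y$, with $c=\zeta(X)$. Since $H^2=0$, this extends (8) to time $\tau+\epsilon$, a contradiction.

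Thus $X_2\notin\Omega_d$. The rank is at least $d$ near $X_2$, so every neighborhood of $X_2$ contains points of larger rank, and hence meets some $\Omega_{d'}$ with $d'>d$. By induction, $y(X_1)=y(X_2)\in\overline{y(\Omega_q)}$.

*Step 3: $\tau$ is finite for $\zeta$ or for $-\zeta$.* Otherwise (8) holds at $X_1$ for all real $t$, and by (7),
$$F_t:=F(\Phi_t(X_1))=(I+ty\eta^{\mathrm T})F(X_1).$$
Self-duality gives $M(Z(X))=M(X)^{\mathrm T}$, and hence $E(Z(X))=F(X)^\perp$. By (14), $F_s^\perp\cap F_t=\{0\}$ for all $s,t$. If the columns of $U$ form a basis of $F(X_1)$ and $U_t=U+ty\eta^{\mathrm T}U$, this means that $\det(U_s^{\mathrm T}U_t)$ never vanishes.

As the update has rank one, the vector of maximal minors of $U_t$ has the form $\alpha+t\gamma$. The subspace $F_t$ is not constant, because $y\notin F(X_1)$ and $\eta^{\mathrm T}U\ne0$. So $\gamma\ne0$. By the Cauchy-Binet formula,
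$$\det(U_{-t}^{\mathrm T}U_t)=\|\alpha\|^2-t^2\|\gamma\|^2,$$
which has a real zero. This contradiction shows that Step 2 applies for one of the two signs, and the induction is complete.

□

**Theorem 6.1.** *Let $V\in\mathcal S_{++}$. A self-dual $V$-barrier of class $C^3$ exists if and only if $V$ has at most two distinct eigenvalues.*

Proof:
Existence is Lemma 2.1. Suppose that $f$ is self-dual and of class $C^3$, and that $k\ge3$.

Apply Lemma 4.2 to the set of all frames, with $J_1$ and $J_2$ the indices of the weights equal to $\omega_1$ and $\omega_k$. By (6), the nonzero interior points of $P_1$ lie in $O_1$, and those of $P_k$ lie in $O_2$. Lemma 6.1 thus provides the hypothesis, and
$$\overline{P_1}\cup\overline{P_k}=\Re^n.$$
Also by (6), $P_2$ meets $P_1\cup P_k$ only at the origin. We reach a contradiction by showing that $P_2$ has an interior point.

Let $X_0$ minimize $f(X)+\frac12\|X\|_F^2$, so that $Z(X_0)=X_0$ and $M(X_0)=X_0^2$. At $X_0$ the map $dZ$ is self-adjoint and negative semidefinite, and by self-duality its square is the identity. So it is minus the identity, and
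$$dM[\Delta]=\Delta\, X_0-X_0\,\Delta.$$
Let $0\ne u_0\in E_2(X_0)$ and $u(X)=\Pi_2(X)u_0$. Differentiating $(M-\omega_2I)u=0$ at $X_0$ gives
$$(X_0^2-\omega_2I)\,du[\Delta]=(X_0-\sqrt{\omega_2}\,I)\,\Delta\, u_0.$$
As $\Delta$ ranges over the symmetric matrices, $\Delta\,u_0$ ranges over $\Re^n$. Hence the range of $du$ and $E_2(X_0)$ together span $\Re^n$. The map $(X,z)\mapsto\Pi_2(X)z$ is therefore a submersion at $(X_0,u_0)$, and $u_0\in\mathrm{int}\,P_2$.

□

## 7. Concluding remarks

In linear programming the barrier $-\sum v_i^2\log x_i$ is self-dual for every $v$. In semidefinite programming, a smooth barrier with this property exists for two distinct weights and for no more. When all weights differ, a barrier that prescribes $V$ has to follow a fixed elimination order, with pivots of order at most two.

We have not classified the $V$-barriers for repeated weights. We expect that they reduce to blocks carrying at most two distinct weights each. We also do not know whether $C^3$ can be relaxed to $C^1$ in Theorem 6.1 when some weights are repeated. For distinct weights it can, by Corollary 5.1.
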